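# How Much of a Geometric Block Model Must Be Read?

Claude

*Autonomous unpublished manuscript*

## Abstract

The motif-counting algorithm of Galhotra, Mazumdar, Pal and Saha recovers the clusters of a geometric block model by testing only $n-1$ edges, but each test uses whole rows of the adjacency matrix. We ask how many entries of the matrix are needed when they can be probed adaptively. Consider two equal clusters with hidden positions and known radii. Let $p_s>p_d$ be the intra-cluster and inter-cluster edge probabilities, suppose $p_s-p_d\to0$, and put

$$Q^*=n\left(\frac{3p_s-p_d}{4p_s^2}+\log_2\frac{p_s}{p_s-p_d}\right).$$

In every fixed dimension, we show that $\beta Q^*$ probes cannot give overlap more than $\beta+o(1)$ with the true partition. On the circle, a polynomial-time algorithm matches this bound for every $\beta\le1$ and recovers the clusters exactly with $(1+\varepsilon)Q^*$ probes. The algorithm applies when $p_s\le1/5$ and $p_s-p_d\gg\log^2n/n$. It also applies in the sparse regime of radii $a\log n/n$ and $b\log n/n$, for constants $b>0$ and $a\ge b+5$. In that regime, finding a spanning tree of the graph takes a constant factor more probes than finding its clusters.

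## 1 Introduction

The *geometric block model* (GBM) of Galhotra, Mazumdar, Pal and Saha [1] plants communities in a random geometric graph. Each of $n$ vertices receives a hidden random position on a sphere. Vertices of one cluster are joined when they lie within distance $r_s$, and vertices of different clusters when they lie within a smaller distance $r_d$. The goal is to find the clusters from the adjacency matrix.

Most work on the model asks for which radii this can be done. Take two clusters on a circle of length one, with $r_s=a\log n/n$ and $r_d=b\log n/n$. Counting small motifs succeeds when $a$ is large enough compared with $b$ [1], and nothing succeeds when $a<1$ or $a-b<1/2$ [2]. The sufficient condition was improved in [2, 3], and Yu and Su [4] recently lowered it to $a\ge b+O(\sqrt b)$ for large $b$. All these results take the whole graph as input. This includes the active learning results of [3], which count queries to vertex labels.

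A second attraction of motif counting is its economy: the algorithm of [1] stops once the tested edges form a spanning tree. Run directly on the adjacency matrix, however, it still reads $\Theta(n^2)$ entries. We determine how far this can be reduced.

**Definition.** A *probe* reveals whether a chosen pair of vertices is an edge. An algorithm may choose each probe using randomness and all earlier answers. Its *overlap* is the absolute difference between the fractions of vertices that it labels correctly and incorrectly.

Our results concern two equal clusters and known radii.

- We prove a lower bound in every fixed dimension. When $p_s-p_d\to0$, an algorithm with $\beta Q^*$ probes reaches overlap $\beta+\varepsilon$ only with exponentially small probability (Theorem 2).

- We match this bound on the circle when $r_s\le1/10$, under either of two conditions (Theorem 1). The first is $r_s-r_d\gg\log^2n/n$. The second is $r_s-r_d\ge5\log n/n$, with $r_d/r_s$ bounded away from $0$ and $1$. In particular, for constants $b>0$ and $a\ge b+5$, the optimal number of probes for exact recovery is
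$$(1+o(1))\,\frac{3a-b}{8a^2}\cdot\frac{n^2}{\log n}.$$

- We show that discovering a spanning tree requires $(1-o(1))n/(p_s+p_d)$ probes when $r_s\to0$ (Theorem 3). In the sparse regime above, no algorithm that propagates labels along a spanning tree of edges is therefore optimal.

Query budgets have been studied for the stochastic block model [5, 6] and for planted cliques [7]. We know of no earlier analysis of adaptive probing in the GBM.

Several of our tools have precedents. The lower bound flips whole components by a symmetry, as Wolff's cluster algorithm does [8]. A related exchange argument for same-class queries appears in [9]. The fact that only pairs at distance between $r_d$ and $r_s$ carry information once positions are known is from [2]. The algorithm classifies vertices against a small reference set, as in [5], and probes only where predictions disagree, as in [10]. Lemma 8 is due to Yu and Su [4].

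## 2 The Geometric Block Model and its Probe Complexity

Let $n$ be even, and let the labels $\sigma_v\in\{\pm1\}$ describe a uniformly random partition of $V=\{1,\dots,n\}$ into two equal clusters. Fix $t\ge2$. The positions $X_v$ are independent and uniform on the sphere $\mathcal S^{t-1}$. We write $d$ for geodesic distance, scaled so that great circles have length one.

**Definition (Geometric Block Model [1]).** Let $0\le r_d<r_s\le1/2$. Vertices $u,v$ are adjacent if $\sigma_u=\sigma_v$ and $d(X_u,X_v)\le r_s$, or if $\sigma_u\ne\sigma_v$ and $d(X_u,X_v)\le r_d$.

Every vertex counts as adjacent to itself. We call $Z_v=(X_v,\sigma_v)$ the *state* of $v$, and write $\mu$ for the uniform measure on the state space $\Omega=\mathcal S^{t-1}\times\{\pm1\}$. Let $p_s$ and $p_d$ be the normalized measures of caps of radii $r_s$ and $r_d$. Put

$$\delta=r_s-r_d,\qquad\rho=\frac{p_d}{p_s},\qquad A=\frac{3-\rho}{4p_s},\qquad L=\log_2\frac1{1-\rho},$$

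so that $Q^*=n(A+L)$. Note that $A+L\to\infty$ whenever $p_s-p_d\to0$.

**The case of $t=2$.** Here $p_s=2r_s$ and $p_d=2r_d$, so

$$A=\frac{3r_s-r_d}{8r_s^2},\qquad L=\log_2\frac{r_s}{\delta}.$$

The term $A$ will be the cost of searching for a neighbor of a vertex. The term $L$ will be the cost of deciding its label once a neighbor is found.

**Difference between one vertex and $n$ vertices.** One might try to prove a lower bound by revealing all states but one and counting the probes needed for the remaining vertex. This loses a factor of two, because a probe has two endpoints and might help both. The main point of our lower bound is that such sharing gains nothing to first order.

## 3 The Fence-Scanning Algorithm

In Sections 3 and 4, let $t=2$ and $r_s\le1/10$, and fix a small constant $\gamma\le1/10$.

A *fence* is a sequence of vertices $w_1,\dots,w_T$ of one cluster, called *posts*. It travels around the circle in one direction, with steps at most $2r_s$ and total length at least $1-2r_s$. It is *short* if $T\le(1+5\gamma)/(2r_s)+3$.

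Name the cluster of the fence $+$. Every $+$ vertex is adjacent to some post. A vertex adjacent to no post can therefore be labeled $-$, although none of its edges has been seen.

**Algorithm 1: Cluster recovery by scanning**

1. Build a short fence $w_1,\dots,w_T$.
2. For each vertex $v$, probe $(v,w_1),(v,w_2),\dots$ until an edge is found.
3. If there is none, label $v$ with $-$. If the edge is $(v,w_j)$, label $v$ with `resolve`$(v,w_j)$.

We describe the fence and `resolve` for $\delta\gg\log^2n/n$ here, and for the sparse regime in Appendix A.1.

Put $s=\gamma\delta$. A *ruler* is a sequence $(y_i)_{i\in\mathbb Z}$ of $+$ vertices whose mutual adjacencies are known. It winds around the circle in one direction, with steps between $(1-\gamma)s$ and $(1+\gamma)s$. The fence uses every $k$-th vertex of the ruler, where $k=\lfloor 2r_s/((1+\gamma)s)\rfloor$.

The neighbors of $v$ on the ruler occupy an arc of length $2r_s$ or $2r_d$, according to the label of $v$. The subroutine finds one end of this arc and tests its length with one more probe.

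**Algorithm 2:** `resolve`$(v,y_i)$

1. By bisection on $\{i,\dots,i+2k\}$, find the last index $h$ with $y_h$ adjacent to $v$.
2. Let $h'$ be the least index such that $y_{h'},\dots,y_h$ are all adjacent to $y_h$. Obtain $h''$ from $h'$ in the same way.
3. Return $+$ if $v$ is adjacent to $y_{h''+2}$, and $-$ otherwise.

## 4 Analysis of the Algorithm

The key observation is that each post has almost no neighbors in common with the earlier posts, so the number of vertices still being scanned falls linearly.

Constants in $O(\gamma)$ are absolute. Other implied constants may depend on fixed parameters such as $\gamma$. Chernoff bounds apply to counts of states in a fixed region even though labels are drawn without replacement [11, Theorem 4].

**Lemma 1.** *Fix $\beta\in(0,1]$ and suppose $nr_s\to\infty$. With probability $1-o(1)$, for every short fence, scanning the first $\lceil\beta n\rceil$ vertices takes at most $(1+O(\gamma))\beta nA+O(n)$ probes.*

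*Proof.* Let $\xi_j$ be the distance traveled from $w_1$ to $w_j$. Then

$$\xi_j\ge1-2r_s-2r_s(T-j)\ge2r_sj-5\gamma-8r_s.$$

Take $j\le1/(2r_s)$. In the $+$ copy of the circle, the neighborhoods of $w_1,\dots,w_j$ cover the whole traveled arc. In the $-$ copy, they cover a length $\min(x,2r_d)\ge\rho x$ of each step of length $x$. Their union thus has measure at least $(1+\rho)\xi_j/2$.

To pass from measures to counts, cut each copy of the circle into $\lceil1/(\gamma r_s)\rceil$ equal arcs. The number of scanned vertices in an arc has variance at most its mean. The absolute deviations therefore have expected sum $O(\sqrt{n/r_s})$, and sum $o(n)$ with probability $1-o(1)$. The union above has $O(1/r_s)$ endpoints, so the arcs it covers only partly have measure $O(\gamma)$.

Hence, for all short fences at once, the fraction of scanned vertices needing a $(j+1)$-st probe is at most $1-(1+\rho)r_sj+O(\gamma+r_s)$. Sum over $j\le1/(2r_s)$, and allow one probe for each remaining post. The average cost is at most

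$$\frac1{2r_s}-\frac{1+\rho}{8r_s}+\frac{O(\gamma)}{r_s}+O(1)=(1+O(\gamma))A+O(1).\qquad\square$$

We build the ruler from a sample. Let $\Delta(u,v)$ be the measure of the states adjacent to exactly one of $u$ and $v$. In the terminology of [1], these are the states that form Motif 2 or Motif 3.

Two arcs with half-lengths $\alpha\ge\alpha'$ and centers $x$ apart have a symmetric difference of length $2\max\{\alpha-\alpha',\min(x,\alpha+\alpha')\}$. So for $x=d(X_u,X_v)$,

$$\Delta(u,v)=\begin{cases}\min(x,2r_s)+\min(x,2r_d),&\sigma_u=\sigma_v,\\[2pt]2\max\{\delta,\min(x,r_s+r_d)\},&\sigma_u\ne\sigma_v.\end{cases}\tag{1}$$

**Lemma 2.** *If $n\delta/\log^2n\to\infty$, then with probability $1-o(1)$ a ruler can be built with $o(Q^*)$ probes.*

*Proof.* Choose $\ell$ with $\log n\ll\ell\ll\sqrt{n\delta}$. Let $S_j$ be the first $2^j$ vertices, and put $g_j=\ell/2^j$. Let $J$ be the index with $\delta\le g_J<2\delta$. Put $S=S_J$ and $m=|S|\le\ell/\delta$. Let $j_0$ be the first index with $g_j\le r_s/100$, or $J$ if that is smaller.

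Apply the Chernoff bound to all arcs with endpoints on a grid of mesh $n^{-2}$. With probability $1-o(1)$, uniformly over $j_0\le j\le J$, all arcs $I$ and both labels,

$$2^{-j}\,\#\{v\in S_j\text{ of that label}:X_v\in I\}=(1+o(1))\,|I|/2+o(g_j).\tag{2}$$

Let $\Delta_j(u,v)$ be the fraction of $S_j$ adjacent to exactly one of $u,v$. By (2), $\Delta_j=(1+o(1))\Delta+o(g_j)$.

*Learning the graph on $S$.* First probe all of $S\times S_{j_0}$, at cost $O(m\ell/r_s)$. Now suppose $S\times S_j$ is known for some $j_0\le j<J$. Write $g=g_j$, so that $\delta\le g\le r_s/100$. For $w\in S_{j+1}$, compute

$$B(w)=\{u\in S_j:\Delta_j(u,w)\le5g\}.$$

By (1), this set contains all vertices of $S_j$ within $2g$ of $w$ and none beyond $3g$. By (2), it has a vertex at distance between $g$ and $2g$ on each side of $w$.

Let $v\in S$. If $v$ is adjacent to $w$, the one of these two vertices on the side facing $v$ is within $\max(r_s-g,2g)\le r_d$ of $v$, and so is adjacent to $v$. If $v$ is not adjacent to $w$, the one on the other side is farther than $r_d+g\ge r_s$ from $v$, and so is not adjacent to $v$.

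Thus, if the row of $v$ is constant on $B(w)$, that constant is the entry $(v,w)$. We probe $(v,w)$ only when the row is not constant. This requires $r_d-3g<d(X_v,X_w)\le r_s+3g$, which by (2) holds for $O(\ell)$ vertices $w$ for each $v$.

There are at most $L$ levels. The whole graph on $S$ therefore costs

$$O\big(m\ell(1/r_s+L)\big)=O(\ell^2/\delta)(A+L)=o(Q^*).$$

*Extracting the ruler.* Join $u,v\in S$ when $\Delta_J(u,v)\le\delta$. By (1), no inter-cluster pair is joined. Consecutive sample vertices of a cluster are $o(\delta)$ apart, so they are joined. The components are thus the two clusters of $S$. Call one of them $P$.

For $u,v\in P$, let $\hat d(u,v)$ be the number of vertices of $P$ adjacent to exactly one of them, divided by $m$. By (2),

$$\hat d(u,v)=(1+o(1))\min\{d(X_u,X_v),2r_s\}+o(\delta).$$

Start anywhere in $P$. Choose $y_{i+1}\in P$ with $|\hat d(y_i,y_{i+1})-s|\le\gamma s/2$ and, after the first step, $\hat d(y_{i-1},y_{i+1})\ge s$. Such a vertex exists because $P$ has gaps $o(\delta)$. The first condition gives the required step length. The second prevents a reversal, which would land within $2\gamma s$ of $y_{i-1}$. Extend the sequence backwards in the same way. $\square$

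**Lemma 3.** *A ruler gives a short fence, and `resolve` returns the correct label after $L+O(1)$ probes.*

*Proof.* Any $k$ consecutive steps have total length between $(1-3\gamma)2r_s$ and $2r_s$. So $\lceil1/((1-3\gamma)2r_s)\rceil+1$ posts form a short fence.

Unroll the circle, and let $x_j$ be the position of $y_j$. Put $r=r_s$ if $v$ has label $+$, and $r=r_d$ otherwise. Place $X_v$ within $r$ of $x_i$. For $i\le j\le i+2k$ we have $|x_j-X_v|\le5r_s\le1/2$, so $y_j$ is adjacent to $v$ exactly when $x_j\le X_v+r$. This fails at $j=i+2k$.

Bisection therefore uses $\lceil\log_22k\rceil=L+O(1)$ probes and gives $x_h\le X_v+r<x_{h+1}$. By the definitions of $h'$ and $h''$,

$$x_h-2r_s+2(1-\gamma)s\ \le\ x_{h''+2}\ <\ x_h-2r_s+4(1+\gamma)s.$$

If $r=r_s$, then $X_v-r<x_{h+1}-2r_s\le x_{h''+2}\le x_h$, and the last probe finds an edge. If $r=r_d$, then $X_v-r\ge x_h-2r_s+2\delta>x_{h''+2}$, and it finds none. $\square$

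At logarithmic degree a sample of $o(n)$ vertices is disconnected, so another construction is needed. We defer its proof to Appendix A.1.

**Lemma 4.** *Suppose $\delta\ge5\log n/n$, $nr_s\le\log^3n$ and $\kappa\le\rho\le1-\kappa$ for a constant $\kappa\ge10\gamma$. With probability $1-o(1)$, one can build a short fence and answer all calls to `resolve` correctly with $o(nA)$ probes in total.*

**Theorem 1.** *Let $t=2$ and $r_s\le1/10$. Suppose that either*

1. *$n\delta/\log^2n\to\infty$, or*
2. *$\delta\ge5\log n/n$ and $r_d/r_s$ is bounded away from $0$ and $1$.*

*Fix $\varepsilon>0$ and $\beta\in(0,1]$. There is a polynomial-time algorithm that, with probability $1-o(1)$, makes at most $(\beta+\varepsilon)Q^*+O(n)$ probes and labels the first $\lceil\beta n\rceil$ vertices correctly, up to a global sign.*

*Proof.* Run Algorithm 1 with $\gamma$ small enough, scanning only these vertices. Under condition 1, apply Lemmas 1–3. Under condition 2, the same lemmas apply when $nr_s>\log^3n$, and Lemmas 1 and 4 apply otherwise. Only $O(1/\delta)$ vertices of the ruler are used, so every step takes polynomial time. $\square$

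## 5 The Lower Bound

Now let $t\ge2$ be fixed and the radii be arbitrary. An event holds *with overwhelming probability* if it fails with probability at most $e^{-cn}$ for large $n$, where $c>0$ depends only on $t$ and the accuracy parameters.

We make three reductions.

- We take the labels to be independent fair signs. They are balanced with probability at least $1/(n+1)$, so conditioning preserves overwhelming probability.
- We fix the randomness of the algorithm and assume that it repeats no probe.
- For the output $\hat\sigma$, we bound $W=\sum_v\hat\sigma_v\sigma_v$ from above only. Negating all labels preserves the graph, so the same bound then holds for $|W|$, which is $n$ times the overlap.

Call a probe *far* if its endpoints are more than $9r_s$ apart, and *near* otherwise. Far probes will account for $A$ and near probes for $L$, which is why the two terms add.

Both bounds use the following setup. Let $\Gamma$ be a finite group of measure-preserving maps of a set $\Omega_0\subseteq\Omega$. Suppose it acts freely and preserves adjacency within $\Omega_0$. A vertex is *free* if its state lies in $\Omega_0$. The *side information* consists of the orbits of the free states and the exact states of all other vertices.

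Some pairs with a free endpoint are declared *linked*. The side information must determine which pairs these are, and must determine the adjacency of every unlinked pair.

Contract all non-free vertices to a root. A probe of a linked pair is *merging* if it joins two components of the graph formed by the earlier probes of linked pairs. Let $F$ be the number of merging probes, and let $W_0$ be the contribution of the free vertices to $W$.

**Lemma 5.** *For $\eta>0$, each of the following holds with probability at least $1-e^{-\eta^2n/2}$.*

*(a) If half the elements of $\Gamma$ preserve all labels and half reverse all labels, then $F\ge W_0-\eta n$.*

*(b) Consider a property of linked pairs that holds for exactly one state in the orbit of a free endpoint, whatever the state of the other endpoint. Suppose it is unchanged when one element of $\Gamma$ is applied to two free endpoints. Then at least $F/|\Gamma|-\eta n$ probed pairs have the property.*

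*Proof.* Condition on the side information. Write each free state as $Z_v=h_vz_v$, where $z_v$ is a fixed representative of its orbit. The $h_v$ are independent and uniform in $\Gamma$. Put $h=1$ at the root.

After each probe of a linked pair $(u,v)$, reveal $h_u^{-1}h_v$. This determines the answer and whether the property holds. By induction, $h$ is known on the component of the root. On every other component it is known up to a common left factor, and these factors are conditionally independent and uniform.

For (a), choose one vertex from each final component without the root. Exactly $F$ free vertices are not chosen. Given everything revealed, $\hat\sigma$ is determined and the chosen labels are independent fair signs. Hoeffding's inequality gives $W_0\le F+\eta n$.

For (b), each merging probe has the property with conditional probability $1/|\Gamma|$. There are at most $n$ merging probes, so Azuma's inequality applies. $\square$

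**Lemma 6.** *For every $\varepsilon>0$ there is $r_0>0$ such that, if $r_s\le r_0$, then with overwhelming probability the number of far probes satisfies $Q_{\rm far}\ge A(W-\varepsilon n)$.*

*Proof.* Let $U$ be a cap of a small fixed radius $\lambda$ with a uniformly random center. Let $\tau$ be an independent uniformly random orthogonal map. Call $(U,\tau)$ *valid* if $U$ and $\tau U$ are more than $10r_s$ apart. These objects belong only to the analysis and do not affect the algorithm.

Fix a valid pair, and put $\Omega_0=(U\cup\tau U)\times\{\pm1\}$. Let $R$ exchange the caps, acting as $\tau$ on $U$ and as $\tau^{-1}$ on $\tau U$. Let $\phi$ reverse the label. These commuting involutions preserve measure and adjacency in $\Omega_0$.

For a pair $(u,v)$ with $u$ free, put $d^*(u,v)=d(RX_u,X_v)$. If both endpoints are free and $r\le r_s$, the condition $d^*\le r$ is symmetric in them. A pair with $d^*\le r_s$ is far, since $d(X_u,RX_u)>10r_s$. We apply Lemma 5 to two groups.

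*The group $\{1,R,\phi,R\phi\}$.* Link a pair if some state in the orbit of $Z_u$ lies within $r_s$ of $X_v$. Exactly one of the four states then gives equal labels and $d^*\le r_s$. Let $N_1$ count the probed pairs with this property. With overwhelming probability,

$$N_1\ge(W_0-\eta n)/4-\eta n.$$

*The group $\{1,R\phi\}$.* Link a pair if some state in the orbit of $Z_u$ is adjacent to $Z_v$. Consider the property that $R\phi Z_u$ is adjacent to $Z_v$, which holds for exactly one of the two states. It says that the labels are equal and $d^*\le r_d$, or that they differ and $d^*\le r_s$. Let $N_2$ count the probed pairs with this property. With overwhelming probability,

$$N_2\ge(W_0-\eta n)/2-\eta n.$$

Together these give

$$Y:=(1-\rho)N_1+N_2\ \ge\ \frac{3-\rho}4\,W_0-3\eta n.\tag{3}$$

*Averaging.* Set $Y=W_0=0$ for invalid pairs. By Fubini's theorem and Markov's inequality, with overwhelming probability the states are such that (3) fails on a set of pairs $(U,\tau)$ of measure at most $\eta$. Fix such states, and let $\mathbb E$ average over $(U,\tau)$ only. Since $Y\ge0$ and $W_0\le n$,

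$$\mathbb EY\ge\frac{3-\rho}4\,\mathbb EW_0-4\eta n.\tag{4}$$

Let $\alpha$ be the measure of $U$, and $\theta$ the probability of validity. The centers of the two caps are independent and uniform. So, for each vertex, the probability that $(U,\tau)$ is valid and the vertex is free equals $2\alpha\theta$. Hence $\mathbb EW_0=2\alpha\theta W$.

Let $U^+$ be the concentric cap of radius $\lambda+r_s$, and $\alpha^+$ its measure. Suppose a pair with positions $x,y$ has $d^*\le r\le r_s$. Then either $x\in U^+$ and $d(\tau x,y)\le r$, or the same holds with $x$ and $y$ exchanged. Since $U$ and $\tau$ are independent, this has probability at most $2\alpha^+$ times the measure of a cap of radius $r$.

A far probe with equal labels therefore contributes at most $2\alpha^+((1-\rho)p_s+p_d)=2\alpha^+p_s$ to $\mathbb EY$. A far probe with different labels also contributes at most $2\alpha^+p_s$. Near probes contribute nothing.

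Thus $\mathbb EY\le2\alpha^+p_sQ_{\rm far}$. Using (4) and $A\ge1/(2p_s)$, we get

$$Q_{\rm far}\ge A\left(\frac{\theta\alpha}{\alpha^+}W-\frac{4\eta n}{\alpha}\right).$$

Choose $\lambda$ and then $r_0$ so small that $\theta\alpha/\alpha^+\ge1-\varepsilon/2$, and take $\eta=\varepsilon\alpha/8$. $\square$

**Lemma 7.** *For every $\varepsilon>0$ there is $L_0$ such that, if $L\ge L_0$, then with overwhelming probability the number of near probes satisfies $Q_{\rm near}\ge L(W-\varepsilon n)$.*

*Proof.* Put $\eta=\varepsilon/2$. Take $\Omega_0=\Omega$, let $\Gamma$ consist of the identity and the label reversal, and link the pairs at distance in $(r_d,r_s]$. By Lemma 5(a), the probed linked pairs contain a forest with $F\ge W-\eta n$ edges. We show that such a forest is expensive to find.

Take a maximal set of points with mutual distances at least $2r_s$. Each of its Voronoi cells has measure at least $p_s$ and diameter at most $4r_s$. Now condition only on the cell of each vertex.

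Call a pair *eligible* if its cells are within $r_s$ of each other. Linked pairs are eligible, and eligible pairs are near. Ineligible pairs are non-edges, so probing them does not branch the computation.

Fix an integer $f\in[\eta n,n]$ and put $q=\lfloor L(f-\eta n)\rfloor$. Stop the algorithm just before its $(q+1)$-st eligible probe. It then has at most $2^q$ possible transcripts. The eligible pairs probed in each transcript contain at most $\binom qf\le(eL)^n$ forests with $f$ edges.

Expose the positions in a fixed forest from its roots outwards. Each new edge is linked with conditional probability at most $(p_s-p_d)/p_s=2^{-L}$. Consequently

$$\Pr(F=f,\ Q_{\rm near}\le q)\le2^q(eL)^n2^{-Lf}\le\big(eL\,2^{-\eta L}\big)^n.$$

This is at most $2^{-n}$ when $L_0$ is large enough. Summing over $f$ gives $Q_{\rm near}\ge L(F-\eta n)$ with overwhelming probability. $\square$

**Theorem 2.** *For every $t\ge2$ and $\varepsilon>0$ there are $c,C>0$ such that the following holds for large $n$, all radii $0\le r_d<r_s\le1/2$ and every algorithm. With probability at least $1-e^{-cn}$, the number $Q$ of probes satisfies*

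$$Q\ \ge\ (\mathrm{overlap}-\varepsilon)\,Q^*-Cn.$$

*Proof.* Add the bounds of Lemmas 6 and 7. If $r_s>r_0$ then $A$ is bounded, and if $L<L_0$ then $L$ is bounded. In either case the missing term is absorbed into $Cn$. $\square$

**Corollary.** *Assume the hypotheses of Theorem 1, and let $\delta\to0$. For fixed $\beta\in(0,1]$, the largest overlap attainable with probability $1-o(1)$ from $\beta Q^*$ probes is $\beta+o(1)$. For fixed $\varepsilon>0$, exact recovery is possible with $(1+\varepsilon)Q^*$ probes, and has exponentially small success probability with $(1-\varepsilon)Q^*$ probes.*

*Proof.* We have $n=o(Q^*)$. Apply Theorems 1 and 2, giving random labels to the vertices that are not scanned. $\square$

The same method prices the spanning tree used by the algorithm of [1].

**Theorem 3.** *Fix $t\ge2$ and $\varepsilon>0$, and let $r_s$ be small enough. The probability that an algorithm discovers the edges of a spanning tree with fewer than $(1-\varepsilon)n/(p_s+p_d)$ probes is exponentially small.*

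*Proof.* Follow the proof of Lemma 6 with the groups $\{1,R\phi\}$ and $\{1,R\}$. For both, link a pair if some state in the orbit of $Z_u$ is adjacent to $Z_v$. Every edge with a free endpoint is then linked. If there are $n_0$ free vertices, discovering a spanning tree forces $F\ge n_0-1$ for both groups.

Let $N_3$ count the probed pairs with $RZ_u$ adjacent to $Z_v$. Lemma 5(b) gives $N_2+N_3\ge n_0-1-2\eta n$. Now average as before. Each probe contributes at most $2\alpha^+(p_s+p_d)$ to the left side, while $\mathbb En_0=2\alpha\theta n$. Choosing $\lambda$, $r_s$ and $\eta$ small enough gives the claim. $\square$

The ratio of $1/(p_s+p_d)$ to $A$ is $4/(4-(1-\rho)^2)$. It exceeds one for every $\rho<1$ and approaches $4/3$ as $\rho\to0$.

**Remark 1 (Adaptivity).** If the probes are fixed in advance, the forest in Lemma 7 has expected size at most $(p_s-p_d)Q$. Expected overlap $\beta$ then requires $(\beta-o(1))n/(p_s-p_d)$ probes. On the circle with fixed $r_s\le1/10$ and $\delta=n^{-0.9}$, adaptivity lowers the cost from $\Omega(n^{1.9})$ to $(0.9+o(1))\,n\log_2n$.

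**Remark 2 (GBM for $t\ge3$).** For fixed radii $0<r_d<r_s\le1/10$, Appendix A.2 achieves exact recovery with $n(L+O_t(A))$ probes. The coefficient of $L$ in Theorem 2 is therefore optimal in every dimension. We do not claim this for the coefficient of $A$, since our scan relies on the fact that arcs tile the circle.

**Remark 3 (Remaining cases).** In the sparse regime with $1/2\le a-b<5$, we prove only the lower bound. We have not treated more than two clusters, or access through adjacency lists.

## Appendix

### A.1 Proof of Lemma 4

Assume the hypotheses of Lemma 4, and put $D=nr_s$. We combine a cheap test, which never errs but may be inconclusive, with an expensive test that is rarely needed. The cheap test is a reformulation of [4, Proposition 4(i)], and we include a proof.

**Lemma 8.** *Opposite vertices of an induced 4-cycle lie in different clusters.*

*Proof.* Let the cycle be $1,2,3,4$. Since $4r_s<1$, it lifts to a closed cycle on the real line. By symmetry, assume $X_1\le X_3$ and $X_2\le X_4$. The connection radius of a pair is $r_{ij}=(r_s+r_d+\sigma_i\sigma_j\delta)/2$, and

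$$r_{13}+r_{24}<(X_3-X_1)+(X_4-X_2)=(X_4-X_1)+(X_3-X_2)\le r_{14}+r_{23}.$$

This says $(\sigma_1-\sigma_2)(\sigma_3-\sigma_4)<0$, which forces $\sigma_1\ne\sigma_3$ and $\sigma_2\ne\sigma_4$. $\square$

For the expensive test, let $M(u,v)$ count the other vertices adjacent to exactly one of $u,v$.

**Lemma 9.** *With probability $1-o(1)$, every inter-cluster pair within distance $4r_s$ has $M>5\log n$, while any two consecutive vertices of a cluster are within $r_s/2$ and have $M\le5\log n$.*

*Proof.* Condition on all labels and on the positions of the pair. For an inter-cluster pair, $M$ is a sum of independent indicators with mean at least $2\delta(n-2)\ge(10-o(1))\log n$. The Chernoff bound gives

$$\Pr(M\le5\log n)\le n^{-5+5\log2+o(1)}\le n^{-1.5}.$$

The expected number of such pairs within $4r_s$ is $O(nD)$, so a union bound applies.

A cluster has a gap longer than $r_s/2$ with probability $O(ne^{-nr_s/4})=o(1)$.

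Finally, let $u,v$ lie in one cluster, with $v$ at clockwise distance $x$ from $u$. Each other vertex contributes to $M$ with probability at most $2x$. Hence

$$\mathbb E\left[1.24^M\,\mathbf 1\{v\text{ is next after }u\text{ in its cluster}\}\right]\le\exp\big(-(n/2-2)x+0.48nx\big).$$

The integral over $x$ is $O(1/n)$, and $5\log1.24>1.07$. Markov's inequality and a sum over pairs bound the failure probability by $O(n^{-0.07})$. $\square$

*Proof of Lemma 4.* Assume the conclusions of Lemma 9. Assume also that every arc of length $12r_s$ holds $O(D)$ vertices, which has probability $1-o(1)$. Note that $\gamma r_s\le\min(r_d,\delta)/10$.

Put $\nu=(\log\log n)^2$, and let the sample $S$ be the first $m=\lceil\nu/r_s\rceil$ vertices. Call a point *good* if, within distance $6r_s$ of it, there are at most $30\nu$ sample vertices and every arc of length $\gamma r_s$ contains sample vertices of both clusters.

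Cut the circle into $\lceil1/r_s\rceil$ equal arcs. Each contains a bad point with probability $e^{-\Omega(\nu)}$. By Markov's inequality, with probability $1-o(1)$ at most $1/(r_s\log^4n)$ of them do.

*Exploring at $w$.* Run a breadth-first search of depth six from $w$ through $S$, probing every reached vertex against all of $S$. This gives a set $E(w)$ and its induced graph, at cost $m|E(w)|$.

Call opposite vertices of an induced 4-cycle *partners*. By Lemma 8, a chain of partners determines the relative label of its ends. Let $P(w)$ be the vertices certified in this way, within $E(w)$, to have the label of $w$.

We claim that if $w$ is good and $v$ is any vertex within $2r_s$ of $w$, then a chain of partners within $E(w)\cup\{v\}$ joins $v$ to $w$.

First, $E(w)$ contains all sample vertices within $4r_s$ of $w$. Indeed, hops of length at least $(1-\gamma)r_s$ are available in the cluster of $w$, so five hops reach all those in that cluster. A sixth hop reaches the others.

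Next, take an inter-cluster pair $u,u'\in E(w)\cup\{v\}$, both within $3r_s$ of $w$, whose distance lies in $[r_d+\delta/4,\,r_s-\delta/4]$. Choose sample vertices $z,z'$ within $\gamma r_s$ of $u,u'$ respectively, with $\sigma_z=\sigma_{u'}$ and $\sigma_{z'}=\sigma_u$. Then $u,z,u',z'$ is an induced 4-cycle, so $u$ and $u'$ are partners.

It follows that two vertices of one cluster have a common partner if they are within $\delta/4$ of each other and within $2r_s$ of $w$. Stepping through the sample proves the claim when $\sigma_v=\sigma_w$. Otherwise $v$ has a sample partner on the side facing $w$, and the previous case applies to that partner.

*Repairing at $w$.* Read the full rows of all vertices within two hops of $w$, at cost $O(Dn)$. Join two of them when $M\le5\log n$.

Each neighbor of $w$ is adjacent to the part of $w$'s cluster lying in some arc around $X_w$. The two-hop set therefore meets this cluster in a consecutive run. By Lemma 9, the component of $w$ is exactly this run. Replace $P(w)$ by it. In particular, all neighbors of $w$ are now labeled.

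*Building the fence.* Start from any vertex $w_1$, and explore at each post $w$. A *candidate* is a member of $P(w)$ that shares a neighbor with $w$ in $P(w)$ but is adjacent neither to $w$ nor to the previous post. Checking this takes $O(D)$ further probes.

If there is no candidate, repair at $w$. A candidate then exists, because gaps in the cluster are at most $r_s/2$. The next post is a candidate sharing the fewest neighbors with $w$ in $P(w)$. Stop at the first new post adjacent to $w_1$.

Every step has length in $(r_s,2r_s]$. No step reverses direction, since it would land within $r_s$ of the previous post. The total length is therefore between $1-r_s$ and $1+r_s$, and the posts form a fence. Each of the equal arcs holds at most two posts, so $O(1/(r_s\log^4n))$ posts are bad.

At a good post, two forward hops of length at least $(1-\gamma)r_s$ produce a candidate, so no repair occurs. A candidate at forward distance $x$ shares with $w$ exactly the vertices of $P(w)$ at forward distances in $[x-r_s,r_s]$. A candidate with $x<(2-4\gamma)r_s$ thus shares strictly more than the one just produced. After the first post, every step from a good post has length at least $(2-4\gamma)r_s$. Hence the fence is short.

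*Resolving.* To answer `resolve`$(v,w)$, probe $v$ against $E(w)$ and look for a chain of partners from $v$ to $w$. If there is none, repair at $w$, unless this has already been done. The answer is always correct, and by the claim repairs occur only at bad posts.

*Cost.* The good posts cost $O((\nu m+D)/r_s)=O(\nu^2/r_s^2+n)$ in total. The bad posts cost $O(Dn/(r_s\log^4n))$. The remaining probes of `resolve` number $O(nD)$. Since $5\log n\le D\le\log^3n$, each term is $o(n/r_s)=o(nA)$. $\square$

### A.2 Results for higher dimensions

**Theorem 4.** *Fix $t\ge3$ and constants $0<r_d<r_s\le1/10$. With probability $1-o(1)$, the clusters can be recovered exactly with $n(L+O_t(A))$ probes, where the implied constant depends only on $t$.*

*Proof.* Probe all pairs in a sample of $\lceil n^{1/3}\rceil$ vertices. With probability $1-o(1)$, both clusters of the sample are $o(1)$-dense in the sphere, and the probes give $\Delta$ on the sample up to $o(1)$.

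Across clusters, $\Delta\ge p_s-p_d$. Within a cluster, $\Delta$ is a known continuous nondecreasing function of distance, strictly increasing from zero on $[0,2r_s]$. Joining pairs whose estimate is below $(p_s-p_d)/2$ therefore gives the clusters of the sample. We also learn intra-cluster distances up to $o(1)$, the long ones through shortest paths with a bounded number of hops.

Give each $+$ sample vertex $y$ a $-$ sample vertex $y'$ within $\delta/3$, as follows. If $r_d\le\delta/4$, take any $-$ neighbor. Otherwise take a $-$ vertex adjacent to all $+$ sample vertices at estimated distance at most $r_d-\delta/4$ from $y$. By density such a vertex exists, and every such vertex is within $\delta/4+o(1)$ of $y$.

As posts, take a maximal set of $+$ sample vertices with estimated mutual distances at least $r_s/2$. There are $O_t(1/p_s)=O_t(A)$ posts, and their caps of radius $r_s$ cover the sphere. Probe each vertex $v$ against all of them, and label it $-$ if no edge is found.

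Otherwise, start from a post adjacent to $v$. Take a sequence of $O(r_s/\delta)$ sample vertices of label $+$, with steps at most $\delta/3$, that ends more than $2r_s$ from the post. Its last vertex is not adjacent to $v$. Bisection finds a member $y$ adjacent to $v$ whose successor is not.

If $v$ has label $+$, then $d(X_v,X_{y'})>r_s-2\delta/3>r_d$, so $v$ is not adjacent to $y'$. If $v$ has label $-$, then $d(X_v,X_{y'})\le r_d+\delta/3<r_s$, so it is. One more probe thus decides the label. Since $(p_s-p_d)/p_s=O_t(\delta/r_s)$, the bisection costs at most $L+O_t(1)$ probes. $\square$
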